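# Nearest neighbor estimation of $f$-divergence beyond the dimensional phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio of two $k$-nearest neighbor ($k$-nn) density estimates underlies many estimators of $f$-divergence. These estimators deteriorate sharply as the dimension $d$ grows, but their convergence theory treats $d$ as fixed. We determine what the ratio estimates when $d\to\infty$, for Gaussian densities and for Lipschitz product densities on the cube. It estimates an explicit power of a smoothed likelihood ratio. For shifted isotropic Gaussians and subexponential sample sizes this is the square root of the true ratio, so the estimated Kullback-Leibler divergence is half of the true one. We then locate the phase transition. With $M$ samples, the plug-in estimator is uniformly consistent exactly when $(M/k)^{1/d}\gg d^{1/4}$. On the Gaussian class, the best weighted ensemble with weights of $\ell_1$ norm at most $W\in[2,d^{1/4}]$ needs $M^{1/d}\asymp \ln d/\ln W$ to estimate the Kullback-Leibler divergence.

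## I. Introduction

An $f$-divergence compares two densities through their likelihood ratio $L=f_1/f_2$. It has the form $G=\int g(L)f_2$, and $g=-\ln$ gives the Kullback-Leibler (KL) divergence. A simple estimator replaces $L$ by a ratio $\hat L_k$ of $k$-nn density estimates, each built from $M$ points.

Moon and Hero [1] expanded the bias of this estimator in powers of $h=(k/M)^{1/d}$. From a plot of the leading term they observed a phase transition in the dimension, and they proposed to remove it by a weighted average over several values of $k$.

We ask what $\hat L_k$ estimates on the far side of this transition. Each of the two density estimates can then be wrong by a factor exponential in $d$, so the ratio need not have any meaning. We show that the errors cancel up to a distortion that can be computed. The formula for this distortion determines where the transition lies and how far weighting can move it.

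### A. Related Work

Wang et al [2] proved consistency of a $k$-nn estimator of the KL divergence, and Zhao and Lai [3] derived its rate. Noh et al [4] reduced its leading bias term by learning a metric. Weighted ensembles attain the parametric rate [1], [5], [6], and Berrett and Samworth [7] proved that weighted $k$-nn estimators are efficient. All of this theory is for fixed $d$, with constants that depend on $d$. The relaxed weight programs of [5], [6] and the theorems of [7] bound the norm of the weights. We impose the same kind of constraint.

Hall et al [8] described the concentration of interpoint distances when $d\to\infty$ with the sample size fixed. Biroli and Mézard [9] analyzed a single kernel density estimate when $\ln M$ is proportional to $d$. Chen [10] studied nearest neighbor tests of Gaussian scale alternatives, including the regime $d\asymp\ln M$.

Technically, the closest work is on the mass of distortion balls in lossy source coding; see Yang and Zhang [11] and Dembo and Kontoyiannis [12]. We borrow their exponential tilting and their rate function, whose Gaussian form is [12, Example 1]. The saddlepoint method goes back to [13], [14]. The source coding results give the log-mass of a ball up to a bounded error, at a fixed rate per coordinate. Here the target $\ln L$ is itself of order one, so we must compare two balls with vanishing error, uniformly in the rate. Chebyshev extrapolation and the two-constants theorem are classical tools for stable analytic continuation [15], [16].

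We obtain three results. First, $\hat L_k$ approximates $L_t^{\theta}$, where $L_t$ is the likelihood ratio after adding Gaussian noise of variance $t$, and $t,\theta$ depend only on $f_2$ and $k/M$. One error bound covers polynomial, exponential and superexponential sample sizes. Second, the transition of the plug-in estimator occurs at $h\asymp d^{-1/4}$. It is governed by the second-order bias term, even on the cube. Third, bounded weights can move the transition to $M^{1/d}\asymp\ln d$ and no further.

### B. Organization and Notation

Section II gives the assumptions and the approximation of $\hat L_k$. Section III treats plug-in and ensemble estimators, Section IV works out examples, and Section V concludes. The proofs are in the appendices.

Throughout, $X\sim f_2$ is independent of the reference samples, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For weights, $\|w\|_1=\sum_k|w_k|$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$, and $\varphi_t$ is the centered Gaussian density with covariance $t\,\mathrm{Id}$. The positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $\kappa,K,g$ below. The dimension is always assumed to be sufficiently large.

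## II. The $k$-nn likelihood ratio in growing dimension

We observe $M$ reference points from each of $f_1$ and $f_2$, and $N$ further points $X_1,\dots,X_N$ from $f_2$, all independent. Let $\rho_i(x)$ be the Euclidean distance from $x$ to its $k$th nearest reference point from $f_i$. The estimators of [1] are
$$
\hat L_k(x)=\Big(\frac{\rho_2(x)}{\rho_1(x)}\Big)^{d},\qquad \hat G_k=\frac1N\sum_{n=1}^N g\big(\hat L_k(X_n)\big),\qquad \hat G_w=\sum_k w_k\hat G_k ,
$$
where the weights are deterministic and sum to one. Fix $\kappa>1$ and $K>0$. We assume the following.

- $(\mathcal A.0)$: $M\ge d$ and $1\le k\le c_0M$, where $c_0\le e^{-3}$ is a constant chosen in Lemma 7.
- $(\mathcal A.1)$: The pair $(f_1,f_2)$ belongs to one of two classes.
  - $\mathcal G_d$: $f_i=\mathcal N(\mu_i,\Sigma_i)$, the eigenvalues of $\Sigma_i$ lie in $[1/\kappa,\kappa]$, and $|\mu_1-\mu_2|^2+\|\Sigma_1-\Sigma_2\|_F^2\le K$. Put $a=1+\|\Sigma_1-\Sigma_2\|_{\rm tr}$.
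  - $\mathcal P_d$: $f_i(x)=\prod_jf_{ij}(x_j)$ on $[0,1]^d$, each density $f_{ij}$ is $\kappa$-Lipschitz with values in $[1/\kappa,\kappa]$, and the Lipschitz constants $\varepsilon_j$ of $f_{1j}-f_{2j}$ satisfy $\sum_j\varepsilon_j^2\le K$. Put $a=1+\sum_j\varepsilon_j$.
- $(\mathcal A.2)$: $g$ is convex and nonconstant, and $z\mapsto g(e^z)$ is Lipschitz.

In both classes the divergence stays bounded and $a\le C\sqrt d$. The number $a$ measures how widely the difference between the densities is spread. It is bounded for Gaussian shifts, and for pairs that differ in a bounded number of coordinates. Assumption $(\mathcal A.2)$ covers the KL, Jensen-Shannon and total variation divergences. Rényi integrands of order below one are covered after clipping their argument from above and changing the sign.

Write
$$
h=\Big(\frac kM\Big)^{1/d},\qquad R=\ln\frac Mk,\qquad r=\min(R,d),\qquad e_k=\frac{\ln r}{\sqrt r}+\sqrt{\frac d{kr}} .
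$$
Let $Q_{x,t}$ be the law with density proportional to $f_2(y)\varphi_t(x-y)$. Define $t$, $\theta$ and $L_t$ by
$$
\mathbb E\,\mathrm{KL}(Q_{X,t}\,\|\,f_2)=R,\qquad \theta=\frac{d\,t}{\mathbb E\int|X-y|^2\,Q_{X,t}(dy)},\qquad L_t=\frac{f_1*\varphi_t}{f_2*\varphi_t}. \tag{1}
$$
The first equation has a unique solution by Lemma 5.

**Theorem 1.** *Under $(\mathcal A.0)$ and $(\mathcal A.1)$,*
$$
\big\|\ln\hat L_k(X)-\theta\ln L_t(X)\big\|_2\le C\Big(e_k+\frac{ah}{\sqrt d}\Big), \tag{2}
$$
$$
\big|\mathbb E\ln\hat L_k(X)-\theta\,\mathbb E\ln L_t(X)\big|\le C\Big(\frac{\ln r}{\sqrt r}+\frac{ah}{\sqrt d}\Big). \tag{3}
$$
*If $(\mathcal A.2)$ also holds, then $\|\hat G_k-\mathbb E\,g(L_t^\theta(X))\|_2\le C(e_k+ah/\sqrt d+a/\sqrt N)$.*

The term $ah/\sqrt d$ is always bounded, and it vanishes if either $a=o(\sqrt d)$ or $h\to0$. The term $e_k$ vanishes if $M/k\to\infty$ and $kr/d\to\infty$. The bound (3) does not need $k$ to grow.

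## III. Application to divergence estimation

Assumptions $(\mathcal A.0)$–$(\mathcal A.2)$ are in force in this section.

### A. Analysis of mean squared error

**Theorem 2.** *The plug-in estimator satisfies*
$$
\|\hat G_k-G\|_2\le C\big(h+ah^2+e_k+N^{-1/2}\big).
$$
*Suppose that $d\to\infty$, $N\to\infty$ and $kr/d\to\infty$. On each of $\mathcal G_d$ and $\mathcal P_d$, the worst-case mean squared error tends to zero if and only if $d^{1/4}h\to0$.*

A small leading term $h$ is therefore not enough. Uniform consistency needs $M/k=d^{d/4}\omega^d$ with $\omega\to\infty$.

### B. Weighted ensemble divergence estimators

The ensemble of [1] uses $k=l\sqrt M$. If $l$ stays in a fixed compact subinterval of $(0,\infty)$, then bounded weights have no asymptotic effect.

**Proposition 3.** *If every $k$ with $w_k\ne0$ is within a factor $\ell$ of $k_0$, then $\|\hat G_w-\hat G_{k_0}\|_2\le C_\ell\|w\|_1e_{k_0}$.*

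For $k_0\asymp\sqrt M$ and $M\ge d^2$ we have $e_{k_0}\to0$. To gain anything, bounded weights must therefore be spread over a much wider range of $k$. The next theorem allows any range.

**Theorem 4.** *Let $g=-\ln$, $N\ge d$ and $2\le W\le d^{1/4}$.*

*(i) If $M^{1/d}\le c\ln d/\ln W$, then every ensemble with $\|w\|_1\le W$ has absolute bias at least $d^{1/4}$ at some pair in $\mathcal G_d$.*

*(ii) If $M^{1/d}\ge C\ln d/\ln W$, then there are explicit weights with $\|w\|_1\le W$, depending only on $d,M,W,\kappa,K$, such that $\sup_{\mathcal G_d}\|\hat G_w-G\|_2\le Cd^{-1/4}\ln d$.*

Thus weights of norm $2$ reduce the required sample size from more than $d^{d/4}$ to $(C\ln d)^d$. A sample size $e^{O(d)}$ requires a norm that grows as a power of $d$. The proof of (ii) shows that $\prod_k\hat L_k^{w_k}$ estimates $L$, so the same bound holds for every $g$ in $(\mathcal A.2)$ if this product is plugged into $g$.

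The exact weights of [1] lie outside the range of Theorem 4. They annihilate $l^{i/d}$ for $1\le i<d$, so $\sum_lw(l)(1-l^{1/d})^{d-1}=1$. On a fixed range of $l$ this forces $\|w\|_1\ge(c_\ell d)^{d-1}$. The factor $\|w\|_1^2/M$ in the standard variance bound for an ensemble is then large until $M\ge d^{(2-o(1))d}$. By Theorem 2, the plug-in estimator with $k\asymp\sqrt M$ is consistent well before that.

### C. Proofs of Theorems 1, 2 and 4

The mass of a $k$-nn ball has a beta distribution in every dimension. A saddlepoint approximation converts this mass into a radius, and its prefactors for $f_1$ and $f_2$ agree to relative order $d^{-1/2}$. A variational formula for the two radii then produces $\theta\ln L_t$. Appendix A carries this out and also proves Proposition 3.

Appendix B proves Theorem 2 by showing that $\theta\ln L_t-\ln L$ can have a drift of order $\sqrt d\,h^2$. An ensemble that cancels all such drifts yields a rational function that vanishes at zero and is close to one on an interval. Appendix C shows that this function must have a pole near zero, which requires a large sample.

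## IV. Examples

*Shifted Gaussians.* Let $f_2$ be Gaussian with covariance eigenvalues $\sigma_j$, and put $v_j=t/(t+\sigma_j)$. By (5) below, (1) becomes
$$
R=-\frac12\sum_j\big[\ln v_j+v_j(1-v_j)\big],\qquad \frac1\theta=1-\frac1d\sum_jv_j^2. \tag{4}
$$
If $\Sigma_1=\Sigma_2=\sigma\,\mathrm{Id}$, then $a=1$, all $v_j$ equal some $v\in(0,1)$, and $L_t=L^{1-v}$. When $e_k\to0$, Theorem 1 gives
$$
\ln\hat L_k(X)-\frac{\ln L(X)}{1+v}\to0\quad\text{in }L^2,\qquad\text{where } ve^{v(1-v)}=h^2 .
$$
The KL estimator thus recovers the fraction $1/(1+v)$ of the divergence:

| Limit of $(M/k)^{1/d}$ | 1 | 1.10 | 1.55 | 2.86 | 9.90 |
|---|---|---|---|---|---|
| Fraction recovered | 0.50 | 0.60 | 0.75 | 0.90 | 0.99 |

If $\ln M=o(d)$, then $\hat L_k$ estimates $\sqrt L$. By (3), the table also describes the mean of the KL estimator for fixed $k$, including $k=1$.

*Subexponential samples.* Take any pair in either class, with means $\mu_i$ and covariances $\Sigma_i$. Suppose that $R\to\infty$ and $a^2R=o(d)$. At the end of Appendix A we show that, for $g=-\ln$,
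$$
\mathbb E\hat G_k=\frac{|\mu_1-\mu_2|^2+\operatorname{tr}\Sigma_1-\operatorname{tr}\Sigma_2}{4\,d^{-1}\operatorname{tr}\Sigma_2}+o(1).
$$
The limit depends only on two moments and can be negative. If $f_2$ is standard normal and $f_1$ halves the variance of one coordinate, the limit is $-1/8$, while the divergence is $(1-\ln2)/2\approx0.153$.

## V. Conclusion

Beyond the phase transition, the $k$-nn ratio estimates a power of a smoothed likelihood ratio. This gives the exact consistency threshold of the plug-in estimator and, up to constants in the base of the exponential, the trade-off between sample size and weight norm for ensembles. The lower bounds extend to every larger class of densities. They concern $k$-nn estimators only, and do not restrict methods that exploit Gaussian or product structure. We have not determined the ensemble threshold on $\mathcal P_d$.

## Appendix A: Proof of Theorem 1

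Fix $x$ in the support, and let $S=|x-Y|^2/2$ with $Y\sim f_i$. For $\lambda\ge0$ put $b=\lambda/(1+\lambda)$ and
$$
\psi_i(\lambda)=-\ln\mathbb Ee^{-\lambda S},\qquad m_i=\psi_i',\qquad V_i=-\psi_i'',\qquad I_i=\psi_i-\lambda m_i=\int_0^\lambda uV_i(u)\,du .
$$
The *tilted law* of $Y$ has density $e^{\psi_i-\lambda S}f_i$. Under it, $S$ has mean $m_i$ and variance $V_i$, and its KL divergence from $f_i$ is $I_i$. Let $\bar m,\bar V,\bar I$ be the expectations of $m_2,V_2,I_2$ at $x=X$, and let $\Delta=\psi_2-\psi_1$. With $\bar\lambda=1/t$, the definitions (1) read
$$
\bar I(\bar\lambda)=R,\qquad \theta=\frac d{2\bar\lambda\,\bar m(\bar\lambda)},\qquad \ln L_t(x)=\Delta(\bar\lambda).
$$

In the Gaussian case we work in an eigenbasis of $\Sigma_i$. Let $\sigma_{ij}$ be the eigenvalues and $z_{ij}$ the coordinates of $x-\mu_i$. On the cube put $z_{ij}=0$. In both cases $\psi_i$ is a sum of coordinate terms $\psi_{ij}$. For Gaussians,
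$$
\psi_{ij}(\lambda)=\frac12\ln(1+\lambda\sigma_{ij})+\frac{\lambda z_{ij}^2}{2(1+\lambda\sigma_{ij})}. \tag{5}
$$
Let $\mathcal T=\{x:\sum_jz_{ij}^6\le C_1d,\ i=1,2\}$. The $\ell_6$ norm is $1$-Lipschitz, so Gaussian concentration gives $\Pr(X\notin\mathcal T)\le2\exp(-d^{1/3})$ for a suitable constant $C_1$.

**Lemma 5.** *For $x\in\mathcal T$ and all $\lambda\ge0$,*
$$
V_i\asymp\frac d{(1+\lambda)^2},\qquad |V_i'|\le\frac{Cd}{(1+\lambda)^3},\qquad m_i\asymp\frac d{1+\lambda},\qquad I_i=\frac d2\ln(1+\lambda)+O(d). \tag{6}
$$
*The tilted density of $S$ at $m_i$ equals $(2\pi V_i)^{-1/2}(1+O(d^{-1/2}))$. The bounds (6) also hold for $\bar V,\bar m,\bar I$, and*
$$
\|I_2-\bar I\|_4\le C\sqrt d\,b^2,\qquad \|m_2-\bar m\|_4\le C\sqrt d/(1+\lambda). \tag{7}
$$

*Proof.* Under the tilted law, the variables $Z_j=\sqrt{1+\lambda}\,(Y_j-x_j)$ are independent. In the Gaussian case $Z_j$ is normal, with variance in $[1/\kappa,\kappa]$ and mean at most $\kappa|z_{ij}|$ in modulus. On the cube $e^{-\psi_{ij}}\asymp(1+\lambda)^{-1/2}$ and $(1-b)Z_j^2\le1$, so $Z_j$ has density at most $Ce^{-z^2/2}$. Hence, for every $x$, the density of $Z_j$ is at most $C$, and with $c_j=C(1+z_{ij}^6)$,
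$$
\mathbb EZ_j^6\le c_j,\qquad \big|\psi_{ij}-\tfrac12\ln(1+\lambda)\big|\le c_j .
$$

Now $(1+\lambda)S=\sum_jU_j$ with $U_j=Z_j^2/2$. The density of $U_j$ is at most $C/\sqrt u$, so a set of length $s$ has probability at most $C\sqrt s$. In particular $\operatorname{Var}U_j\ge c$. Since $|V_i'|$ is the modulus of the third cumulant of $S$ and $m_i=\int_\lambda^\infty V_i$, we obtain (6) and its averaged version.

The $j$th term of $I_2$ is $O(c_j\lambda^2)$, and it also equals $\frac12\ln(1+\lambda)+O(c_j)$. The $j$th term of $m_2$ is $O(c_j/(1+\lambda))$. At $x=X$ the terms are independent and $\|c_j\|_4\le C$, which gives (7).

It remains to estimate the density. Let $B^2=\sum_j\operatorname{Var}U_j\asymp d$ and $\ell_3=B^{-3}\sum_j\mathbb E|U_j-\mathbb EU_j|^3\le C/\sqrt d$. By [17, Ch. V, Lemma 1], the characteristic function of the standardized sum differs from $e^{-\xi^2/2}$ by at most $16\ell_3|\xi|^3e^{-\xi^2/3}$ for $|\xi|\le1/(4\ell_3)$. In unstandardized units this covers $|\xi|\le\xi_0$ for a constant $\xi_0>0$.

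Let $|\xi|\ge\xi_0$, and let $\phi_j$ be the characteristic function of $U_j$. Then $|\phi_j(\xi)|=\mathbb E\cos(\xi U_j-\alpha)$ for some real $\alpha$. At least half of the indices satisfy $\Pr(U_j>C')\le1/4$ for a constant $C'$. The set $\{u\in[0,C']:\cos(\xi u-\alpha)>1-\eta\}$ has length $O(\sqrt\eta)$, so it has probability at most $1/4$ for a small constant $\eta$. For these indices, $|\phi_j(\xi)|\le1-\eta/2$.

The density of each $U_j$ is bounded in $L^{4/3}$, so $\int|\phi_j|^4\le C$ by the Hausdorff-Young inequality. Applying Hölder's inequality to four of the factors gives $\int_{|\xi|\ge\xi_0}\prod_j|\phi_j|\le Ce^{-cd}$. Fourier inversion completes the proof. ∎

The next lemma compares the two densities.

**Lemma 6.** *Let $p=3$ on $\mathcal G_d$ and $p=5/2$ on $\mathcal P_d$. There is a function $\delta=\delta(x)$ with $\|\delta(X)\|_4\le Ca/d$ and $\delta\le C$ on $\mathcal T$ such that*
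$$
|\Delta''|=|V_1-V_2|\le\delta d(1+\lambda)^{-p}\qquad\text{for all }\lambda\ge0 .
$$
*Also $\|\ln L(X)\|_4\le C$.*

*Proof.* On the cube let $L_j=f_{1j}/f_{2j}$. The supremum and the Lipschitz constant of $|L_j-1|$ and of $L_j-1$, respectively, are $O(\varepsilon_j)$. The two tilted laws of $Z_j$ therefore have density ratio $1+O(\varepsilon_j(1+|Z_j|)/\sqrt{1+\lambda})$. The two variances of $U_j$ differ by $O(\varepsilon_j/\sqrt{1+\lambda})$, so $\delta=Ca/d$ works. The independent terms $\ln L_j(X_j)$ are $O(\varepsilon_j)$, and their means are $O(\varepsilon_j^2)$ because $\mathbb EL_j(X_j)=1$. This bounds $\|\ln L\|_4$.

For Gaussians, (5) gives
$$
V_i=\tfrac12\operatorname{tr}\chi(\Sigma_i)+(1+\lambda)^{-3}(x-\mu_i)^{\top}B_i(b)(x-\mu_i),
$$
where $\chi(\sigma)=\sigma^2/(1+\lambda\sigma)^2$ and $B_i(b)=\Sigma_i((1-b)\mathrm{Id}+b\Sigma_i)^{-3}$. We have $|\chi'|\le C(1+\lambda)^{-3}$ on $[1/\kappa,\kappa]$. Differentiating along the segment from $\Sigma_2$ to $\Sigma_1$ bounds the difference of the traces by $Ca(1+\lambda)^{-3}$.

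Let $\pi(b)$ be the difference of the two quadratic forms. The matrices $B_i,B_i'$ have bounded operator norm. By the resolvent identity, $B_1-B_2$ and $B_1'-B_2'$ have trace norm at most $Ca$. The spectral theorem gives $\|(X-\mu_2)^\top A(X-\mu_2)\|_4\le C\|A\|_{\rm tr}$ for symmetric $A$, and the terms containing $\mu_1-\mu_2$ are bounded in $L^4$. So $\|\pi(b)\|_4+\|\pi'(b)\|_4\le Ca$, and integration over $b$ gives $\|\sup_{[0,1]}|\pi|\|_4\le Ca$. Take $\delta d=Ca+\sup|\pi|$, which is $O(d)$ on $\mathcal T$.

Finally, $\ln L(X)$ is a quadratic polynomial in a standard normal vector. Its mean, the norm of its linear part and the Frobenius norm of its quadratic part are bounded. So is its $L^4$ norm. ∎

Since $\Delta(0)=0$, $\Delta'(\infty)=0$ and $\Delta(\infty)=\ln L(x)$, integration gives, for every $x$,
$$
|\Delta|\le C\delta db,\quad |\lambda\Delta'|\le\frac{C\delta db}{\sqrt{1+\lambda}},\quad |I_2-I_1|\le C\delta db^2,\quad |\Delta-\ln L|\le\frac{C\delta d}{(1+\lambda)^{p-2}}. \tag{8}
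$$

For $x\in\mathcal T$ and $u\ge1$, put $u_*=\min(u,d)$ and $\lambda_i(u)=I_i^{-1}(u)$, and define
$$
D_i(u)=m_i(\lambda_i(u))=\max_{\lambda>0}\frac{\psi_i(\lambda)-u}{\lambda},\qquad \Lambda(u)=\frac d2\ln\frac{D_2(u)}{D_1(u)}. \tag{9}
$$
Note that $D_i'=-1/\lambda_i$. Set $\Lambda=0$ off $\mathcal T$. By (6), $I_i\asymp d\lambda^2$ for $\lambda\le1$, and therefore
$$
b(\lambda_i(u))^2\asymp u_*/d,\qquad 1+\lambda_i(u)\asymp e^{2u/d}. \tag{10}
$$
The same relations hold for $\bar\lambda$ with $u=R$. In particular,
$$
\theta\asymp1/b(\bar\lambda)=1+t,\qquad h^2\asymp t/(1+t). \tag{11}
$$

By (10), $\lambda_1(u)\asymp\lambda_2(u)$, and $dI_2/d\ln\lambda=\lambda^2V_2\asymp u_*$ between these two points. So (8) gives $|\ln(\lambda_1/\lambda_2)|\le C\delta$. By (6), $\ln m_i$ and $\ln V_i$ are $C$-Lipschitz in $\ln\lambda$. At equal $\lambda$, their values for $i=1$ and $i=2$ differ by $O(\delta)$. Hence
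$$
\frac{\lambda_1}{\lambda_2},\quad\frac{D_1}{D_2},\quad\frac{V_1(\lambda_1)}{V_2(\lambda_2)}\quad\text{are all } e^{O(\delta)}. \tag{12}
$$
Since $\lambda_iD_i\asymp\sqrt{du_*}$, it follows that
$$
\Big|\frac d2(\ln D_i)'\Big|\le C\sqrt{d/u_*},\qquad |\Lambda'|\le C\delta\sqrt{d/u_*},\qquad|\Lambda|\le Cd. \tag{13}
$$
We will integrate these bounds using $|\int_u^{u'}v_*^{-1/2}dv|\le2|u-u'|/\sqrt{u_*}$. For $u'<u$ this follows from $v_*\ge vu_*/u$.

**Lemma 7.** *We have $\|\ln\hat L_k(X)-\Lambda(R)\|_2\le Ce_k$ and $|\mathbb E[\ln\hat L_k(X)-\Lambda(R)]|\le C\ln r/\sqrt r$.*

*Proof.* Let $x\in\mathcal T$, and let $H_i(u)$ be the $f_i$-probability that $S\le D_i(u)$. The density of $S$ at $D_i(u)$ is $e^{-u}$ times its tilted density with $\lambda=\lambda_i(u)$. Lemma 5 gives
$$
-H_i'(u)=\frac{e^{-u}\,(1+O(d^{-1/2}))}{\sqrt{2\pi\lambda_i^2V_i(\lambda_i)}}.
$$
Integrating from $u$ to $\infty$ and using (12), we get
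$$
H_i\asymp-H_i'\asymp e^{-u}/\sqrt{u_*},\qquad |\ln(H_1/H_2)|\le C(\delta+d^{-1/2}). \tag{14}
$$
Choose $c_0$ so small that $H_i(1)\ge2c_0$ always holds.

Let $P_i$ be the $f_i$-mass of the ball of radius $\rho_i(X)$ about $X$. It has the $\mathrm{Beta}(k,M-k+1)$ law and is independent of $X$, and $\rho_i(X)$ is a function of $(X,P_i)$. The variable $-\ln P_i$ is distributed as $\sum_{j=k}^ME_j/j$ with independent standard exponentials $E_j$. Hence $\|\ln(MP_i/k)\|_4\le C/\sqrt k$.

On the event $\mathcal E=\{X\in\mathcal T,\ P_1,P_2\le2c_0\}$ we have $\rho_i^2/2=D_i(u_i)$ with $u_i=H_i^{-1}(P_i)\ge1$. Put $\Gamma=1+|\ln(MP_2/k)|$. By (14),
$$
|u_2-R|\le C\Gamma\ln r,\qquad |u_1-u_2|\le C\big(\delta+d^{-1/2}+|\ln(P_1/P_2)|\big).
$$
Moreover $(u_2)_*^{-1/2}\le C\Gamma/\sqrt r$. This is clear if $u_2\ge R/2$, and otherwise $\Gamma\ge cR/\ln r\ge c\sqrt r$. Now
$$
\ln\hat L_k=\Lambda(u_2)+\frac d2\ln\frac{D_1(u_2)}{D_1(u_1)},
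$$
so (13) gives, on $\mathcal E$,
$$
|\ln\hat L_k-\Lambda(R)|\le C\Gamma\sqrt{d/r}\,\big(\delta\ln r+d^{-1/2}+|\ln(P_1/P_2)|\big). \tag{15}
$$
The right side has $L^2$ norm at most $Ce_k$.

To handle $\mathcal E^c$, write $P_i$ as the volume of the ball times the average $\bar f_i$ of $f_i$ over it. Then $\hat L_k=P_2\bar f_1/(P_1\bar f_2)$. On the cube, the ball meets the support in volume at least $(\rho_i/\sqrt d)^d$, by convexity, and has volume at most $(C\rho_i/\sqrt d)^d$. Hence $|\ln\bar f_i|\le Cd$. For Gaussians, $|\ln\bar f_i|\le C(d+|X-\mu_i|^2+\rho_i^2)$, and $\rho_i^2$ is at most twice the average squared distance from $X$ to the reference sample. In both cases $\|\ln\hat L_k\|_4\le Cd$. A binomial tail bound gives $\Pr(P_i>2c_0)\le e^{-cM}$, so $\Pr(\mathcal E^c)\le C\exp(-d^{1/3})$ and this event contributes $O(1/d)$.

For the second claim, $\mathbb E\ln\hat L_k=d\,\mathbb E\ln\rho_2-d\,\mathbb E\ln\rho_1$ depends only on the laws of $(X,P_1)$ and $(X,P_2)$. We may therefore take $P_1=P_2$, which removes the last term of (15). ∎

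*Proof of Theorem 1.* Put
$$
\zeta=\delta+|I_2(\bar\lambda)-R|/r+|m_2(\bar\lambda)/\bar m(\bar\lambda)-1| .
$$
By (7) and (10), $\|\zeta\|_4\le C/\sqrt d$. Let $x\in\mathcal T$ and $u=R$. The argument for (12) shows that $\lambda_i/\bar\lambda$ and $D_i/\bar m(\bar\lambda)$ are $1+O(\zeta)$, and that they are bounded above and below.

Insert the maximizer of each problem (9) into the other. This gives
$$
\Delta(\lambda_1)/\lambda_1\le D_2-D_1\le\Delta(\lambda_2)/\lambda_2 .
$$
So there are $\tilde\lambda$ between $\lambda_1,\lambda_2$ and $\tilde D$ between $D_1,D_2$ with
$$
\Lambda(R)=\frac{d\,\Delta(\tilde\lambda)}{2\tilde\lambda\tilde D}.
$$
By (8) and (11), $\theta|\Delta(\tilde\lambda)-\Delta(\bar\lambda)|\le C\zeta\delta dh$. Also $\theta|\Delta(\bar\lambda)|\le C(|\ln L|+\delta dh)$: use the last bound of (8) if $\bar\lambda\ge1$, and the first otherwise. Therefore
$$
|\Lambda(R)-\theta\ln L_t|\le C\zeta\,(|\ln L|+\delta dh)\qquad\text{on }\mathcal T .
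$$
The right side has $L^2$ norm at most $C(1+ah)/\sqrt d$. For every $x$ we have $\theta|\ln L_t|\le C\delta d$, so $\|\theta\ln L_t\|_4\le Ca$ and the complement of $\mathcal T$ is negligible. Lemma 7 now gives (2) and (3).

The statement about $\hat G_k$ follows from (2), $(\mathcal A.2)$, Minkowski's inequality and $\operatorname{Var}g(L_t^\theta(X))\le Ca^2$. ∎

*Proof of Proposition 3.* Changing $k_0$ by a factor of at most $\ell$ changes $R$ by at most $\ln\ell$. By (13), this changes $\Lambda(R)$ by at most $C_\ell/\sqrt r$ in $L^2$. Lemma 7 and $(\mathcal A.2)$ give $\|\hat G_k-\hat G_{k_0}\|_2\le C_\ell e_{k_0}$. Sum against the weights. ∎

For the second example of Section IV, note that $\bar\lambda\asymp\sqrt{R/d}$. Lemmas 5 and 6 give $\Delta(\bar\lambda)/\bar\lambda=\Delta'(0)+O(\delta d\bar\lambda)$ and $\bar m(\bar\lambda)=(1+O(\bar\lambda))\operatorname{tr}\Sigma_2$. Also $-2\,\mathbb E\Delta'(0)=|\mu_1-\mu_2|^2+\operatorname{tr}\Sigma_1-\operatorname{tr}\Sigma_2=O(a)$. Since $a\bar\lambda\to0$, the stated formula follows from (3).

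## Appendix B: Proof of Theorem 2

**Upper bound.** By (2), it is enough to show that $\|\theta\ln L_t-\ln L\|_2\le C(h+ah^2)$. If $t\ge1$, then $h\asymp1$ and the bound follows from $\|\theta\ln L_t\|_2\le Ca$. If $t\le1$, then $t\asymp h^2$, and it suffices to prove
$$
|\theta-1|\le C\sqrt t,\qquad\|\ln L_t-\ln L\|_2\le C(\sqrt t+at). \tag{16}
$$
For Gaussians these follow from (4) and from (8) with $p=3$.

On the cube, fix a coordinate $j$ and extend $f=f_{2j}$ by zero. Put $F=f*\varphi_t$ and $Tq=((qf)*\varphi_t)/F$. For $t\le1$ we have $F\asymp1$ on $[0,1]$. Since $f$ has bounded variation,
$$
\int|F(x+s)-F(x)|\,dx\le C|s|,\qquad\int|F-f|\le C\sqrt t .
$$
The contribution of this coordinate to $d/\theta$ is
$$
\iint_{[0,1]^2}\frac{(x-y)^2}t\,\varphi_t(x-y)f(y)\frac{f(x)}{F(x)}\,dx\,dy .
$$
Replacing $f(x)/F(x)$ by $1$ costs $O(\sqrt t)$, and so does extending the $x$ integral to the whole line. The result equals $1$, which proves the first part of (16).

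For any $t>0$ and bounded $q$, symmetrization in $x$ and $y$ gives
$$
\mathbb E(Tq-q)(X_j)=\frac12\iint\big(q(y)-q(x)\big)\Big(\frac1{F(x)}-\frac1{F(y)}\Big)\varphi_t(x-y)f(x)f(y)\,dx\,dy. \tag{17}
$$
For $t\le1$ this is $O(t\operatorname{Lip}q)$, while $|Tq-q|\le C\sqrt t\operatorname{Lip}q$ pointwise. Now $\ln L_t-\ln L$ is the sum of the independent terms
$$
\ln TL_j-\ln L_j=(TL_j-L_j)(1+O(\varepsilon_j)).
$$
Each is $O(\varepsilon_j\sqrt t)$ and has mean $O(\varepsilon_jt+\varepsilon_j^2\sqrt t)$. This proves (16). If $d^{1/4}h\to0$, then eventually $r=d$, and every term in the bound of the theorem tends to zero uniformly.

**Lower bound.** Put $\varepsilon=\sqrt{K/d}$. In each class we find a pair with identically distributed coordinates, and a function $\eta(t)\asymp t/(1+t)^2$, such that
$$
\|\ln L_t+d\varepsilon\eta\|_2\le C/t\quad(t\ge1),\qquad\|\ln L_t+d\varepsilon\eta-\ln L\|_2\le C\sqrt t\quad(t\le1). \tag{18}
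$$

For $\mathcal G_d$, take $\sigma_j\in[1,\sqrt\kappa]$ and signs $s_j$, and let
$$
f_2=\mathcal N(0,\operatorname{diag}(\sigma_j)),\qquad f_1=\mathcal N(0,\operatorname{diag}(\sigma_j+\varepsilon s_j)). \tag{19}
$$
Taylor's formula in $\varepsilon$ gives
$$
\Xi(t):=\ln L_t(X)+\frac\varepsilon2\sum_j\frac{s_jt}{(t+\sigma_j)^2}=\frac\varepsilon2\sum_j\frac{s_j(X_j^2-\sigma_j)}{(t+\sigma_j)^2}+\varrho(t),
$$
where $|\varrho|+|\varrho'|\le C\varepsilon^2(1+t)^{-2}\sum_j(1+X_j^2)$. By independence,
$$
\|\Xi(t)\|_2+\|\Xi'(t)\|_2\le C(1+t)^{-2}. \tag{20}
$$
Since $\Xi(0)=\ln L$, the choice $\sigma_j=s_j=1$ gives (18) with $\eta=t/(2(1+t)^2)$.

For $\mathcal P_d$, take $f_{2j}=1$ and $f_{1j}=1+\varepsilon q$ with $q(x)=(x-\frac12)^2-\frac1{12}$. Put $\eta=-\mathbb E\,Tq(X_j)$. As $|x-\frac12|$ increases, $q$ strictly increases and $F$ strictly decreases. So the integrand of (17) is negative almost everywhere, and $\eta$ is positive and continuous.

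For small $t$, the region $0\le x\le\sqrt t$, $2\sqrt t\le y\le3\sqrt t$ contributes at least $ct$ to $\eta$, so $\eta\asymp t$. As $t\to\infty$, $F(x)$ is proportional to $1-q(x)/(2t)+O(t^{-2})$, so $\eta\sim\int q^2/(2t)$. Thus $\eta\asymp t/(1+t)^2$ for all $t$.

We have $\ln L_t=\sum_j\ln(1+\varepsilon Tq(X_j))$. For $t\ge1$ the summands are $\varepsilon Tq+O(\varepsilon^2/t^2)$, and $|Tq|\le C/t$. For $t\le1$ the summands of $\ln L_t-\ln L$ are $\varepsilon(Tq-q)+O(\varepsilon^2\sqrt t)$, and $|Tq-q|\le C\sqrt t$. Independence gives (18).

For either pair, put $A=\theta d\varepsilon\eta$. By (11), $A\asymp\sqrt d\,h^2$. Combining (2), (16) and (18),
$$
\ln\hat L_k(X)=\ln L(X)-A+\xi,\qquad\|\xi\|_2\le C(h+e_k).
$$
Suppose that $d^{1/4}h\not\to0$. Pass to a subsequence on which $A\ge A_0>0$, and on which $h$ either tends to zero or is bounded below. In the first case $\|\xi\|_2\to0$. In the second, $\|\xi\|_2$ is bounded and $A\to\infty$. In both cases
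$$
\mathbb E(\xi-A/2)_+\le\|\xi\|_2^2/(2A)\to0 .
$$

Assumption $(\mathcal A.2)$ forces $g$ to be nonincreasing, because its right derivative is nondecreasing and is $O(1/y)$ at $y$. Therefore
$$
\mathbb E\hat G_k-G\ge\mathbb E\big[g(e^{-A_0/2}L(X))-g(L(X))\big]-o(1).
$$
The integrand is a bounded, continuous, nonnegative function of $\ln L(X)$, and it is not identically zero. By Lyapunov's central limit theorem, $\ln L(X)$ converges to a nondegenerate normal law. So the bias stays bounded away from zero. ∎

## Appendix C: Proof of Theorem 4

**Part (i).** Suppose that $\|w\|_1\le W$ and that the absolute bias is below $d^{1/4}$ throughout $\mathcal G_d$. Use the pairs (19) with $\sigma_j=1+(\sqrt\kappa-1)j/d$, and let $J=[1,\sqrt\kappa]$. The parameters $t_k,\theta_k$ defined by (1) do not depend on the signs $s_j$. Put
$$
\Phi(\sigma)=\sum_kw_k\theta_k\frac{\sigma}{t_k+\sigma}.
$$
The right side of (3) is bounded. Together with (11) and (20), this gives
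$$
\mathbb E\hat G_w=\frac\varepsilon2\sum_js_j\Phi'(\sigma_j)+O(W).
$$
Choose $s_j$ to be the sign of $\Phi'(\sigma_j)$. Since $G=O(1)$ and $W\le d^{1/4}$, we obtain $d^{-1}\sum_j|\Phi'(\sigma_j)|\le Cd^{-1/4}$. As $|\Phi''|\le CW$ on $J$, also $\int_J|\Phi'|\le Cd^{-1/4}$.

By (4),
$$
\frac1{\theta_k}=\frac1d\sum_j\Big[\frac{\sigma_j}{t_k+\sigma_j}+\frac{\sigma_jt_k}{(t_k+\sigma_j)^2}\Big].
$$
Multiplying by $w_k\theta_k$ and summing over $k$ gives $1=d^{-1}\sum_j[\Phi(\sigma_j)+\sigma_j\Phi'(\sigma_j)]$. Therefore
$$
|1-\Phi|\le Cd^{-1/4}\ \text{ on }J,\qquad\Phi(0)=0 .
$$

By (11), all $t_k$ are at least $\gamma^2$, where $\gamma=c_1M^{-1/d}$ and $c_1\le1$ is a small constant. On the half-plane $\operatorname{Re}z\ge\gamma/2$ consider the analytic function
$$
\Psi(z)=\big(1-\Phi(z^2-\gamma^2)\big)(\gamma/z)^3 .
$$
We claim that $|\Psi|\le CW$. Put $\tau=(t_k-\gamma^2)^{1/2}$. The coefficient of $w_k$ in $\Phi(z^2-\gamma^2)$ has modulus at most $C|z|^2(1+\tau^2)/|z^2+\tau^2|$. If $\tau\ge2|z|$, this is at most $C(1+|z|^2)$. If $\tau\le2|z|$, the inequality $|z+i\tau|\,|z-i\tau|\ge|z|\gamma/2$ bounds it by $C(1+|z|^2)|z|/\gamma$. Both bounds are at most $C|z/\gamma|^3$, which proves the claim.

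The function $\Psi(z+\gamma/2)$ is thus bounded by $CW$ on the right half-plane, and it equals $1$ at $z=\gamma/2$. For $c_1$ small, it is $O(d^{-1/4})$ on a positive real segment $J'$ that depends only on $\kappa$. Let $\omega$ be the harmonic measure of $J'$ at $\gamma/2$ in the right half-plane with $J'$ removed. This domain is fixed, so Hopf's lemma at the origin gives $\omega\ge c\gamma$. The two-constants theorem [16], which is the maximum principle for $\ln|\Psi|$, yields
$$
0\le(1-\omega)\ln(CW)+\omega\ln(Cd^{-1/4})\le\ln(CW)-\tfrac\omega4\ln d .
$$
Since $W\ge2$, we conclude that $\gamma\le C\ln W/\ln d$. This contradicts the hypothesis of (i) when its constant is small enough.

**Part (ii).** For $x\in\mathcal T$ put
$$
\beta_i(\tau)=\frac1d\sum_j\Big[\ln(\tau+\sigma_{ij})+\frac{z_{ij}^2}{\tau+\sigma_{ij}}\Big].
$$
On a complex disc $|\tau|\le\tau_0$ of constant radius, $\beta_i$ is analytic and uniformly bounded, and $|\tau\beta_i'|\le1/2$. By (5), $\psi_i(1/\tau)=\frac d2(\beta_i(\tau)-\ln\tau)$. Hence, at $\lambda=1/\tau$,
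$$
y:=e^{-2I_i/d}=\tau e^{1-\beta_i-\tau\beta_i'},\qquad\frac{2m_i}{dy}=(1-\tau\beta_i')\,e^{\beta_i+\tau\beta_i'-1}.
$$
By Rouché's theorem there is a constant $y_*\in(0,1]$ such that, for $|y|\le y_*$, the first equation has a unique solution $\tau_i(y)$ in the disc. This solution is analytic, vanishes at zero, and is positive for $y>0$. Substituting it in the second equation shows that
$$
\Lambda(u)=\tilde\Lambda(e^{-2u/d})\qquad\text{whenever }e^{-2u/d}\le y_*,
$$
where $\tilde\Lambda$ is analytic on $|y|\le y_*$ and satisfies
$$
|\tilde\Lambda|\le Cd,\qquad\tilde\Lambda(0)=\tfrac d2\big(\beta_2(0)-\beta_1(0)\big)=\ln L(x).
$$

Put $n=\lceil3\ln d\rceil$, $\nu=\ln W/(4n)$ and $y_+=y_*/e$. Let $y_0,\dots,y_n$ be the extremal points of the Chebyshev polynomial $T_n$, transplanted to $[\nu^2y_+,y_+]$. Let $w_0,\dots,w_n$ be the values at zero of the corresponding Lagrange basis polynomials. They sum to one and alternate in sign, so
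$$
\|w\|_1=T_n\Big(\frac{1+\nu^2}{1-\nu^2}\Big)\le\Big(\frac{1+\nu}{1-\nu}\Big)^n\le e^{4n\nu}=W .
$$
These weights reproduce the value at zero of the degree $n$ Taylor polynomial of $\tilde\Lambda$. By Cauchy's estimates,
$$
\Big|\sum_jw_j\tilde\Lambda(y_j)-\ln L(x)\Big|\le CWde^{-n}\le CW/d^2 .
$$

Assign the weight $w_j$ to $k_j=\lceil My_j^{d/2}\rceil$. If the constant in the hypothesis of (ii) is large enough, then $My_j^{d/2}\ge M(\nu\sqrt{y_+})^d\ge d$. Thus $d\le k_j\le2Me^{-d/2}$, so $(\mathcal A.0)$ holds and $e_{k_j}\le C\ln d/\sqrt d$. Rounding changes $R$ by at most $1/d$, and so it changes $\Lambda$ by $O(1/d)$, by (13). The contribution of $\ln L$ off $\mathcal T$ is negligible by Lemma 6. Lemma 7 therefore gives
$$
\Big\|\sum_jw_j\ln\hat L_{k_j}(X)-\ln L(X)\Big\|_2\le\frac{CW\ln d}{\sqrt d}\le Cd^{-1/4}\ln d .
$$
Averaging over $X_1,\dots,X_N$ adds an error of at most $C/\sqrt N$. ∎
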